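# Sharp Stability Thresholds for Kolmogorov–Arnold Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov–Arnold Neural Operator (KANO) turns a spline network $p(x,\xi)$ into an operator by Kohn–Nirenberg quantization. We ask whether a bounded network gives an operator that stays bounded as the mesh is refined, and find sharp thresholds in dimension and width. For splines of degree $k$ and $m$ mesh points per axis, a fixed network with normalized frequency input has norm $O(1+m^{d/2-k-1})$, and a three-layer network attains this growth. If the first-layer splines are refined with the mesh, instability appears already for $d=1$. The worst-case norm at first hidden width $w$ is then $\Theta(1)$ for $w\le2k$, $\Theta(\log m)$ for $w=2k+1$, and $\Theta(m^{1/2-(k+1)/(w+1)})$ beyond. Any knot surface with $2k$ nonzero principal curvatures makes this worst case unbounded. For the customary cubic splines, stability is guaranteed exactly up to dimension 8 in the first setting and width 6 in the second.

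## 1 Introduction

A neural operator is meant to run on meshes other than the one it was trained on (Kovachki et al., 2023). This requires *stability*: the factor by which a layer amplifies an input perturbation should not grow under mesh refinement. The spectral part of a Fourier Neural Operator (Li et al., 2021) is a multiplier, whose norm can be read off from its values. Work on discretization has therefore concentrated on aliasing (Bartolucci et al., 2023; Lanthaler et al., 2024).

KANO, due to Lee et al. (2025), replaces the multiplier by a symbol $p(x,\xi)$ computed by a Kolmogorov–Arnold Network (KAN; Liu et al., 2024). Steps 1 and 3 in the proof of their Theorem 2 control quantized operators by the supremum of their symbols, uniformly in the mesh. For arbitrary symbols no such control exists, since a symbol of modulus one can give norm $m^{d/2}$. KAN symbols are far from arbitrary, however. They are smooth except along *knot surfaces*, where the input of some edge crosses a spline knot. This raises our question: *for which architectures does a bounded KAN symbol give a stable layer?* Recent stability results for KANs (Tankman, 2026) concern the network as a function and do not address its quantization.

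Harmonic analysis offers two partial guides. First, the low-regularity forms of the Calderón–Vaillancourt theorem ask for about $d/2$ derivatives of the symbol (Boulkhemair, 1995). For homogeneous symbols, the Calderón–Zygmund–Mikhlin theory asks for more than $(d-1)/2$ derivatives on the sphere (Mikhlin, 1965). A spline has just under $k+\frac12$ derivatives in $L^2$, so these counts stop at $d=2k$ and $d=2k+1$.

Second, symbols with a jump along a moving hyperplane arise from directional Hilbert transforms. For $N$ directions in $\mathbb R^{w+1}$, the worst-case norm is of order $\log N$ when $w=1$, and is $N^{1/2-1/(2w)+o(1)}$ when $w\ge2$ (Kim, 2007; Kim & Pramanik, 2019). Karagulyan (2020) transferred the logarithmic example to rearranged trigonometric sums. These results do not give the dependence on the mesh for spline symbols.

We determine that dependence. There are three contributions.

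- First, we find the exact worst-case growth for a **fixed network**. Every such network is stable if and only if $d\le2k+2$. With a mesh-independent frequency encoding, the threshold is $d\le2k+1$.
- Second, we find the exact worst-case growth under **grid extension**, where the first-layer splines are refined along with the mesh. The threshold is $w\le2k$, and the upper and lower bounds match up to constants at every width.
- Finally, we show that instability under grid extension needs no special choice of the later layers. **Curvature** of a single knot surface suffices.

**Table 1:** Thresholds for cubic splines ($k=3$).

| Setting | Always stable | Worst case beyond the threshold |
|---|---|---|
| Fixed network, input $\xi/m$ | $d\le8$ | $m^{d/2-4}$ |
| Fixed network, input $\xi/\langle\xi\rangle$ | $d\le7$ | unbounded on $L^2$ |
| Grid extension, $d=1$ | $w\le6$ | $\log m$ at $w=7$, then $m^{1/2-4/(w+1)}$ |

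Several of our tools are borrowed. Chaining over packings is the method of Matoušek (1995) in discrepancy theory, and Siegel (2023) used a related multiscale Taylor expansion for ReLU$^k$ networks. The test functions at the critical width follow Demeter (2010). Lemma 4 adapts the classical evaluation of Gauss sums to prime-power moduli (Odoni, 1973).

## 2 Background

### 2.1 Kohn–Nirenberg Quantization

Write $e(t)=e^{2\pi it}$ and $D=[-\frac12,\frac12)^d$. For $m\ge2$, the mesh is $\mathcal Y=D\cap m^{-1}\mathbb Z^d$ and the retained modes are $\Xi=m\mathcal Y$. The linear part of a KANO layer with symbol $\sigma$ is

$$\mathrm{Op}_m(\sigma)a(x)=m^{-d}\sum_{\xi\in\Xi}\sum_{y\in\mathcal Y}e((x-y)\cdot\xi)\,\sigma(x,\xi)\,a(y).$$

Let $U(x,\xi)=m^{-d/2}e(x\cdot\xi)$ be the unitary Fourier matrix, and let $\circ$ denote the entrywise product. The operator norm on $\ell^2(\mathcal Y)$ satisfies

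$$\|\mathrm{Op}_m(\sigma)\|=\|\sigma\circ U\|.$$

In particular, $\sigma=e(-x\cdot\xi)$ gives norm $m^{d/2}$. The mesh-free counterpart on $L^2(D)$ is

$$\mathrm{Op}(\sigma)a(x)=\sum_{\xi\in\mathbb Z^d}\sigma(x,\xi)\,\hat a(\xi)\,e(x\cdot\xi).$$

### 2.2 Kolmogorov–Arnold Network Symbols

Each node of a KAN sums univariate edge functions of the nodes in the preceding layer. Fix $k\ge1$. We call a KAN a **$k$-KAN** if every edge is $C^{k-1}$ and has finitely many pieces, each a polynomial plus a multiple of the base function $t/(1+e^{-t})$. This includes the standard KAN with B-splines of degree $k$. For $k\ge2$, all our explicit examples use only splines of degree $k$. Complex symbols are handled through their real and imaginary parts.

Spline grids cover a bounded range, so we feed the network a bounded encoding of the frequency. We consider the normalized frequency $\xi/m$ and the mesh-independent encoding $\xi/\langle\xi\rangle$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In both cases the symbol is bounded independently of $m$.

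## 3 Theoretical Analysis of a Fixed KANO Layer

We begin with an example that exposes the mechanism of instability, and then show that no network does worse.

### 3.1 An Unstable Three-Layer Symbol

Consider

$$p_*(x,\eta)=(x\cdot\eta)_+^k=\Big(\tfrac14\sum_{q=1}^d\big[(x_q+\eta_q)^2-(x_q-\eta_q)^2\big]\Big)_+^k .$$

This is a $k$-KAN of shape $[2d,2d,1,1]$ with a single knot. On its knot surface $x\cdot\xi=0$, the Fourier kernel $e(x\cdot\xi)$ does not oscillate.

A knot along a fixed hyperplane produces a Fourier tail of size $|\xi|^{-k-1}$ in the normal direction only. Here the hyperplane turns with $\xi$, so the tail fills a whole cone. In high dimension its energy diverges.

**Lemma 1 (One knot can destabilize a layer).**

(a) For large $m$, $\|\mathrm{Op}_m(p_*(x,\xi/m))\|\gtrsim m^{d/2-k-1}$.

(b) If $d\ge2k+2$, then $\mathrm{Op}(p_*(x,\xi/\langle\xi\rangle))$ is unbounded on $L^2(D)$.

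*Sketch of proof.* Apply the adjoint to a fixed bump and integrate across the knot. On the mesh, the aliased terms are too small to cancel the main term. The full proof is in Appendix A.2. ∎

Thus, for $d\ge2k+3$, adding an arbitrarily small multiple of $p_*$ makes any stable symbol unstable.

### 3.2 KANO Is Stable up to Dimension $2k+2$

**Theorem 1 (Dimension threshold).** Let $p$ be a $k$-KAN on $\mathbb R^{2d}$, of any width and depth.

(a) $\|\mathrm{Op}_m(p(x,\xi/m))\|\le C_p\,(1+m^{d/2-k-1})$ for all $m$.

(b) If $d\le2k+1$, then $\mathrm{Op}(p(x,\xi/\langle\xi\rangle))$ is bounded on $L^2(D)$.

By Lemma 1, neither the exponent in (a) nor the range in (b) can be improved.

*Sketch of proof.* Decompose $p$ dyadically in each of its two arguments. The norm of each piece is controlled by its restrictions to small boxes in phase space. Every coordinate line meets boundedly many smooth pieces of the network, which bounds the row and column sums in each box. The full proof is in Appendix A.3. ∎

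No logarithm is lost at the critical dimension $d=2k+2$, and the knot surfaces may intersect or be singular.

## 4 KANO under Grid Extension

The constant in Theorem 1 depends on the network. KANs are commonly improved by refining their spline grids (Liu et al., 2024), so we now let the first layer change with the mesh. We take $d=1$, as in the experiments of Lee et al. (2025).

### 4.1 KANO Is Stable up to Width $2k$

A KAN symbol whose first hidden layer has width $w$ takes the form

$$p(x,\xi)=F(\varphi(x)+\psi(\xi)).$$

Here $\varphi$ and $\psi$ collect the first-layer edges, and the *tail* $F:\mathbb R^w\to\mathbb R$ is the rest of the network. Splines with $O(m)$ knots and coefficients in $[-1,1]$ can take any prescribed values in $[-1,1]$ on the mesh: assign $k+1$ equal consecutive coefficients to each sample. We therefore define the *gain* of the tail by

$$\Gamma_m(F)=\sup\big\{\|\mathrm{Op}_m(F(\varphi+\psi))\|\;:\;\varphi:\mathcal Y\to[-1,1]^w,\ \psi:\Xi\to[-1,1]^w\big\}.$$

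**Theorem 2 (Width threshold).** For every $k$-KAN $F$ on $\mathbb R^w$,

$$\Gamma_m(F)\le C_F\begin{cases}1,&w\le2k,\\ \log m,&w=2k+1,\\ m^{\frac12-\frac{k+1}{w+1}},&w\ge2k+2.\end{cases}$$

In each case, a matching lower bound holds for all large $m$ for the tail

$$F_*(t)=\big(t_w+\tfrac12(t_1^2+\dots+t_{w-1}^2)\big)_+^k .$$

*Sketch of proof.* Group the modes into $O(\delta^{-w})$ clusters that see nearly the same spline pieces, and Taylor expand within each cluster. By unitarity of $U$, passing from scale $2\delta$ to scale $\delta$ costs $\delta^{k+1/2-w/2}$. Since the entries of $U$ are small, stopping at scale $\delta$ costs $\delta^{k+1}\sqrt m$. The two costs balance at $\delta=m^{-1/(w+1)}$. For the lower bound, the first layer folds the one-dimensional mesh into $w+1$ dimensions and reproduces the geometry of Section 3.1. The full proof is in Appendix A.5. ∎

**Remark 1 (Higher dimensions).** The upper bound holds in every dimension, with $m^d$ in place of $m$ and the same proof. The lower bound persists as stated, by letting the first layer depend only on $x_1$ and $\xi_1$. So the threshold $w\le2k$ does not depend on $d$.

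### 4.2 Curved Knots Force Instability

The tail $F_*$ is matched exactly to the Fourier phase. We next show that no such match is needed.

Say that $F$ has a *knot of rank $\kappa$* at $t_0\in(-2,2)^w$ if

$$F=F_0+a\,\rho_+^k\quad\text{near }t_0,$$

where $F_0,a,\rho$ are smooth, $\rho(t_0)=0$, $a(t_0)\ne0$, $\nabla\rho(t_0)\ne0$, and the surface $\{\rho=0\}$ has $\kappa$ nonzero principal curvatures at $t_0$.

**Theorem 3 (Curvature suffices).** Suppose that $F$ has a knot of rank $\kappa$. If $\kappa\ge2k$, then $\Gamma_m(F)\to\infty$. If $\kappa>2k$, then $\Gamma_m(F)\gtrsim m^{\epsilon}$ for some $\epsilon=\epsilon(\kappa)>0$.

*Sketch of proof.* Curvature makes the localized Fourier coefficients of $F$ fail to be absolutely summable. We build first layers that attach any prescribed polynomial phase to these coefficients, and choose the phase so that they add coherently. The full proof is in Appendix A.6. ∎

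**Remark 2 (Three layers versus two).** The tail of a network of shape $[2,w,1,1]$ is $g(\sum_qh_q(t_q))$. Suppose that at some point of $(-2,2)^w$ the inner sum reaches a jump of $g^{(k)}$, the $h_q$ are smooth, all $h_q''\neq0$, and $\sum_q(h_q')^2/h_q''\ne0$. The bordered Hessian of the sum is then invertible, so the knot has rank $w-1$. Theorem 3 applies whenever $w\ge2k+1$.

Two-layer networks, by contrast, are stable at every width and dimension. Their tails are sums of univariate functions that, after a cutoff, lie in $H^1(\mathbb R)$. These have integrable Fourier transforms, so inequality (2) in Appendix A.1 bounds the gain.

## 5 Conclusion

The stability of a KANO layer is governed by the spline degree, the dimension, and the width at which position and frequency first meet. The shallow one-dimensional architectures tested by Lee et al. (2025) lie on the stable side of every threshold. For deeper networks, a guarantee under normalized frequencies requires $k\ge d/2-1$, and a guarantee under grid extension requires $k\ge w/2$.

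These are worst-case statements, and they do not say whether training reaches the unstable weights. The optimal exponent in Theorem 3 for an individual curved tail also remains open.

# Appendix

## A Proofs

### A.1 Notation and preliminaries

Implied constants may depend on the fixed network and on $k,d,w$, but never on $m$. "Definable" means definable in $(\mathbb R,+,\cdot,<,\exp)$, which is o-minimal (Wilkie, 1996). We use three published facts.

**(F1)** In a definable family of subsets of $\mathbb R$, each member is a union of a bounded number of points and intervals (van den Dries, 1998, Ch. 3).

**(F2)** A definable family $\{E_s\}_{s\in\mathbb R^w}$ cuts out at most $Cn^w$ distinct subsets from any $n$ points (Aschenbrenner et al., 2011, Thm. 1.1).

**(F3)** Suppose a family has the property in (F2), with $w>1$. For any probability measure and $0<\delta\le1$, a subfamily whose pairwise symmetric differences have measure above $\delta$ has $O_{C,w}(\delta^{-w})$ members (Haussler, 1995; Matoušek, 1999, Lemma 5.14). The usual statement is for the uniform measure on a finite set. The general case follows by approximating the masses of the atoms of a finite subfamily by rationals and repeating points.

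We also use two elementary estimates. For $\omega$ in a bounded subset of $C_c^\infty(\mathbb R)$ and $|\lambda|\ge1$, integration by parts gives

$$\int_0^\infty y^k\omega(y)e(\lambda y)\,dy=c_k\,\omega(0)\lambda^{-k-1}+O(|\lambda|^{-k-2}),\qquad c_k=\frac{k!}{(-2\pi i)^{k+1}}.\tag{1}$$

For any matrix $Z$ and maps $u,v$ on its rows and columns, Fourier inversion gives

$$\|\chi(u+v)\circ Z\|\le\|\hat\chi\|_{L^1}\|Z\|,\tag{2}$$

because multiplying by $e(\tau\cdot u)e(\tau\cdot v)$ only changes the phases of rows and columns.

**Lemma 2 (Piecewise Taylor expansion).** Let $F$ be a $k$-KAN. There are a finitely valued definable labeling $\ell(t)$ and polynomials $T_t$ of degree at most $k$, with $T_t(t)=F(t)$, such that the following holds. For $t,t'$ in a fixed cube, the coefficients of $T_t$ are bounded, and for $|\alpha|\le k$,

$$|\partial^\alpha(T_{t'}-T_t)(t')|\lesssim|t-t'|^{k-|\alpha|}\big(|t-t'|+\mathbf 1[\ell(t)\ne\ell(t')]\big).\tag{3}$$

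*Proof.* Let $\ell(t)$ record, for each edge, the half-open knot interval containing its argument. Let $F_\ell$ be the smooth network obtained by replacing each edge with its formula on the recorded interval. Define $T_t$ as the degree-$k$ Taylor polynomial of $F_{\ell(t)}$ at $t$. If $\ell(t)=\ell(t')$, then (3) is Taylor's theorem for one of finitely many smooth functions.

An edge and its formula agree to order $k-1$ on the closed knot interval. By the chain rule, $F$ and $F_{\ell(t)}$ agree to order $k-1$ at $t$. These derivatives of $F$ are locally Lipschitz. For unequal labels, (3) therefore follows from Taylor's theorem for $F$ when $|\alpha|<k$, and from boundedness when $|\alpha|=k$. ∎

### A.2 Proof of Lemma 1

**Step 1 – The test function.** Write $x=(x_1,x')$. Choose $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Put

$$g(x)=\chi(x_1)\,\mathbf 1\big[|x'|_\infty\le\tfrac1{16d}\big].$$

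Let $\xi$ lie in the cone $\{\xi_1>0,\ |\xi'|_\infty\le4\xi_1\}$. Then $x\cdot\xi=\xi_1(x_1-x_1^*)$, where $x_1^*=-x'\cdot\xi'/\xi_1$. On the support of $g$ we have $|x_1^*|\le\frac14$, so $\chi(x_1^*)=1$.

**Step 2 – The mesh-free operator.** Applying (1) in the variable $x_1-x_1^*$ gives

$$\int_Dg(x)\,p_*(x,\xi/\langle\xi\rangle)\,e(x\cdot\xi)\,dx=c_k(8d)^{1-d}\Big(\frac{\xi_1}{\langle\xi\rangle}\Big)^k\xi_1^{-k-1}\big(1+O(\xi_1^{-1})\big).$$

If the operator were bounded, these numbers would be the conjugate Fourier coefficients of its adjoint applied to $g$, and hence square summable. But $\sum|\xi|^{-2k-2}$ diverges over the cone when $d\ge2k+2$. This proves (b).

**Step 3 – The mesh.** Take $\eta=\xi/m\in\mathcal Y$ with $\frac18\le\eta_1\le\frac14$. All these $\asymp m^d$ modes lie in the cone. For $|x'|_\infty\le\frac1{16d}$, Poisson summation and (1) give

$$\sum_{x_1\in m^{-1}\mathbb Z}\chi(x_1)\,p_*(x,\eta)\,e(x\cdot\xi)=c_km^{-k}\Big[\eta_1^k\sum_{n\in\mathbb Z}\frac{e(-nmx_1^*)}{(\eta_1-n)^{k+1}}+O(m^{-1})\Big].$$

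The term $n=0$ contributes $1/\eta_1\ge4$ to the bracket. The other terms contribute at most $2\cdot4^{-k}(4/3)^{k+1}\pi^2/6<2$ in modulus. So the bracket has real part at least $1$ for large $m$.

Summing over the $\asymp m^{d-1}$ values of $x'$ shows that $(p_*\circ U)^*g$ has $\asymp m^d$ entries of modulus $\gtrsim m^{d/2-k-1}$. Since $\|g\|_2\le m^{d/2}$, this proves (a). ∎

### A.3 Proof of Theorem 1

Call a $\mathbb Z^{2d}$-periodic function $P$ *tame* if it has a periodic labeling $\ell$ with two properties.

- Every unit segment parallel to an axis splits into boundedly many points and intervals on which $\ell$ is constant.
- There are polynomials $Q_z$ of degree at most $k$, with bounded coefficients, such that for all $z,h$,

$$|P(z+h)-Q_z(h)|\lesssim|h|^k\big(|h|+\mathbf 1[\ell(z+h)\ne\ell(z)]\big).\tag{4}$$

**Step 1 – Reduction to tame symbols.** By a finite partition of unity, it suffices to treat $\chi p$, where $\chi$ is smooth and supported inside a box with sides shorter than $1$. Let $P$ be the periodization of $\chi p$. Take its labels from a fundamental cube containing that box in its interior.

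The first property follows from (F1). For small $h$, (4) follows from (3) with $\alpha=0$ and Taylor's theorem for the smooth function $\chi T_z$. For other $h$ it is trivial. Thus $P$ is tame.

The matrix of $\chi p$ is that of $P$ with some rows and columns set to zero. It therefore suffices to bound $\|P\circ U\|$, where $P$ is evaluated at $(x,\eta)=(x,\xi/m)$.

**Step 2 – Localization to boxes.** Let $\lambda,\mu\le m$ be positive integers with $\lambda\mu\ge m$. Suppose that, on the mesh, $\sigma$ is a trigonometric polynomial with frequencies in $[-\lambda,\lambda]^d$ in $x$ and in $[-\mu,\mu]^d$ in $\eta$. Partition $\mathcal Y$ into boxes $A$ with $\mu$ points per side, and $\Xi$ into boxes $B$ with $\lambda$ points per side, allowing shorter final boxes. We claim that

$$\|\sigma\circ U\|\lesssim\max_{A,B}\|\mathbf 1_A(\sigma\circ U)\mathbf 1_B\|.\tag{5}$$

The range of $(\sigma\circ U)\mathbf 1_B$ has spectrum in $B+[-\lambda,\lambda]^d$ modulo $m$. These sets have bounded overlap, so $\|\sigma\circ U\|\lesssim\max_B\|(\sigma\circ U)\mathbf 1_B\|$.

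Fix $B$ and $\xi_B\in B$. Choose a Schwartz function $W_0\ge0$ with $W_0\ge1$ on $[-1,1]^d$ and Fourier support in $[-1,1]^d$. Set

$$W(\xi)=\sum_{n\in\mathbb Z^d}W_0\big((\xi-\xi_B+mn)/\lambda\big).$$

Then $W\ge1$ on $B$, and $\sum_{B'}\max_{B'}W\lesssim1$. The $\eta$-frequencies of $W$ are at most $m/\lambda\le\mu$. Applying the overlap argument to the transpose of $(\sigma W)\circ U$ gives

$$\|(\sigma\circ U)\mathbf 1_B\|\le\|(\sigma W)\circ U\|\lesssim\max_A\|\mathbf 1_A((\sigma W)\circ U)\|\lesssim\max_{A,B'}\|\mathbf 1_A(\sigma\circ U)\mathbf 1_{B'}\|.$$

This proves (5).

**Step 3 – Dyadic pieces.** Let $K$ be a Schwartz function on $\mathbb R^d$ whose Fourier transform equals $1$ near $0$ and is supported in the unit ball. Let $S_i$ be convolution with $2^{id}K(2^i\cdot)$, and let $J=\lfloor\log_2m\rfloor$. Define

$$\Delta_0=S_0,\qquad\Delta_i=S_i-S_{i-1}\ \ (0<i<J),\qquad\Delta_J=I-S_{J-1}.$$

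Then $P=\sum_{i,j}P_{ij}$, where $P_{ij}=\Delta_i^x\Delta_j^\eta P$. On the mesh, $P_{ij}$ has frequencies at most $\lambda=2^i$ in $x$ and $\mu=2^j$ in $\eta$. For the index $J$ this holds because $2^J>m/2$.

For any $h$ and $\eta$, and any box $A$ with at most $\mu$ points per side,

$$\#\{x\in A:\ell(x-h,\eta)\ne\ell(x,\eta)\}\lesssim\mu^{d-1}(1+m|h|).$$

This is trivial for $|h|\ge1$. Otherwise, move from $x$ to $x-h$ one coordinate at a time. Each move takes place on at most $\mu^{d-1}$ lines. Each line has $O(1)$ relevant label changes, and each change affects $O(1+m|h|)$ points.

Since $S_i$ reproduces polynomials, integrating (4) against its kernel gives $|\Delta_i^xP|\lesssim\lambda^{-k}$ and

$$\sum_{x\in A}|\Delta_i^xP(x,\eta)|\lesssim\lambda^{-k}\Big(\frac{\mu^d}{\lambda}+\mu^{d-1}\Big(1+\frac m\lambda\Big)\Big)\lesssim m\lambda^{-k-1}\mu^{d-1}.$$

Both bounds are trivial for $i=0$. They are uniform in $\eta$, so they survive the application of $\Delta_j^\eta$. Together with the symmetric argument, this yields

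$$|P_{ij}|\lesssim\max(\lambda,\mu)^{-k},\qquad\sum_{x\in A}|P_{ij}|\lesssim m\lambda^{-k-1}\mu^{d-1},\qquad\sum_{\xi\in B}|P_{ij}|\lesssim m\mu^{-k-1}\lambda^{d-1}.$$

**Step 4 – Summation.** If $\lambda\mu\le m$, apply (5) with $\lambda$ enlarged to $\lceil m/\mu\rceil$. Each block has $O(m^d)$ entries, and we use its Frobenius norm. If $\lambda\mu>m$, apply (5) and bound each block by the geometric mean of its largest absolute row and column sums. We obtain

$$\|P_{ij}\circ U\|\lesssim\begin{cases}\max(\lambda,\mu)^{-k},&\lambda\mu\le m,\\ m^{1-d/2}(\lambda\mu)^{(d-k-2)/2},&\lambda\mu>m.\end{cases}\tag{6}$$

The first line sums to $O(1)$.

If $d\le k+2$, each term on the second line is at most $m^{-k/2}$, and there are $O(\log^2m)$ terms. If $d>k+2$, put $s=2J-i-j$. The second line then sums to

$$\lesssim m^{d/2-k-1}\sum_{s\ge0}(s+1)2^{-s(d-k-2)/2}\lesssim m^{d/2-k-1}.$$

This proves (a).

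**Step 5 – The mesh-free operator.** Let $d\le2k+1$. Split the nonzero modes into shells $m/8\le|\xi|_\infty<m/4$, with $m$ dyadic. Discarding finitely many modes, assume $m\ge256$. On a shell,

$$\xi/\langle\xi\rangle=\zeta_m(\xi/m),\qquad\zeta_m(\eta)=\eta\,(m^{-2}+|\eta|^2)^{-1/2}.$$

Apply Step 1 to $p(x,\zeta_m(\eta))$, using a partition of unity in $x$ and a fixed cutoff supported in $\frac1{16}<|\eta|_\infty<\frac13$ that equals $1$ on the shell. Near this region the $\zeta_m$ have uniformly bounded derivatives, and they form a definable family. The resulting symbols are therefore tame uniformly in $m$.

Estimate (6) holds equally for every translate $P(x+\theta,\eta)$. Averaging squared output norms over $\theta$ gives the same estimate for the operators $\ell^2(\Xi)\to L^2(\mathbb T^d)$ with symbols $P_{ij}$.

The pieces with $\lambda\le\sqrt m$ have total norm $O(1)$. They map the shell into the frequencies $m/16\le|\xi|_\infty\le m/2$. Their sum over all shells is thus bounded, by orthogonality of the inputs and bounded overlap of the outputs.

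By (6), each remaining piece has norm $\lesssim m^{-k/2}+m^{d/2-k-1}\lesssim m^{-1/2}$. Since $\sum_{m\text{ dyadic}}m^{-1/2}\log^2m<\infty$, this proves (b). ∎

### A.4 Folding a one-dimensional mesh

Fix a tail $F$. For a box $B\subset\mathbb Z^M$, let $\Gamma[B]$ be the supremum of

$$\Big\|\sum_{b\in B}F(\varphi(X)+\psi(b))\,e(X\cdot b)f(b)\Big\|_{L^2(\mathbb T^M)}\tag{7}$$

over unit vectors $f\in\ell^2(B)$ and Borel maps $\varphi,\psi$ into $[-1,1]^w$. Define $\Gamma(\mathbb Z_q^M)$ like $\Gamma_m(F)$, using the unitary Fourier matrix of $\mathbb Z_q^M$.

**Lemma 3 (Transference).**

(i) If $|B|\le m$, then $\Gamma[B]\le\Gamma_m(F)$.

(ii) If $(5Mq)^M\le m$, then $\Gamma(\mathbb Z_q^M)\le2\Gamma_m(F)$.

*Proof.* (i) Mixed-radix numbering gives $v\in\mathbb Z^M$ such that $b\mapsto v\cdot b\bmod m$ is injective on $B$. For $\theta\in\mathbb T^M$, use the position map $x\mapsto\varphi(xv+\theta)$. Give the mode $v\cdot b$ the value $\psi(b)$ and the coefficient $e(\theta\cdot b)f(b)$, and give all other modes coefficient zero.

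If $G$ is the function inside the norm in (7), the output is $m^{-1/2}G(xv+\theta)$. Its squared norm has mean $\|G\|_2^2$ over $\theta$.

(ii) Transplant a symbol $\sigma$ on $\mathbb Z_q^M$ to the symbol $\sigma(\lfloor qX\rfloor,b\bmod q)$ on $\mathbb T^M\times\mathbb Z^M$. Multipliers depending only on $b\bmod q$ are combinations of translations by $q^{-1}\mathbb Z^M$. So the new operator acts as the old one on each coset of this subgroup. It has the same norm, attained at a unit step function $a$.

With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, we have

$$|\hat a(b)|^2=|c(b\bmod q)|^2\prod_i\operatorname{sinc}^2(b_i/q),\qquad\sum|c|^2=1.$$

Now $\sum_n\operatorname{sinc}^2(t+n)=1$, and the terms with $|t+n|>2M$ sum to at most $1/(4M)$. Truncating $\hat a$ to $B=[-2Mq,2Mq]^M$ therefore changes $a$ by at most $\frac12$ in norm. Hence $\Gamma(\mathbb Z_q^M)\le2\Gamma[B]$, and (i) applies. ∎

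### A.5 Proof of Theorem 2

Fix $\varphi,\psi$ and unit vectors $f\in\ell^2(\Xi)$ and $g\in\ell^2(\mathcal Y)$. Put $\sigma=F(\varphi+\psi)$. Steps 1–3 bound $\langle(\sigma\circ U)f,g\rangle$, and Steps 4–5 prove the lower bound.

**Step 1 – A metric adapted to $g$.** Define a probability measure on $\mathcal Y$ by

$$\nu(x)=\tfrac12|g(x)|^2+\tfrac12|g(x)|/\|g\|_1.$$

For $s,s'\in[-1,1]^w$, put

$$Z(s,s')=\{x:\ell(\varphi(x)+s)\ne\ell(\varphi(x)+s')\},\qquad\operatorname{dist}(s,s')=|s-s'|+\nu(Z(s,s')).$$

Every $\delta$-separated set in this metric has $O(\delta^{-w})$ points, uniformly in $\varphi$ and $g$. To see this, consider the definable family

$$E_s=\{(u,l):\ell(u+s)=l\}\ \sqcup\ \{(q,y):1\le q\le w,\ y\le s_q\}.$$

On the first component, take $u=\varphi(x)$ with $x\sim\nu$ and a uniform label $l$. On the second, take $q\in\{1,\dots,w\}$ and $y\in[-1,1]$ uniformly. Give each component mass $\frac12$. Then $E_s\triangle E_{s'}$ has measure $\asymp\operatorname{dist}(s,s')$, and (F2) and (F3) apply. We may assume $w\ge2$ here, since adding a dummy variable to the case $w=1$ keeps $w\le2k$.

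**Step 2 – Chaining.** For $0\le j\le L$, let $\delta_j=2^{-j}$, and let $V_j$ be a maximal $\delta_j$-separated subset of $\psi(\Xi)$. Choose $\pi_L(\xi)\in V_L$ within $\delta_L$ of $\psi(\xi)$. Give each point of $V_j$ a parent in $V_{j-1}$ within $\delta_{j-1}$, and let $\pi_{j-1}(\xi)$ be the parent of $\pi_j(\xi)$. Then $|\psi(\xi)-\pi_j(\xi)|\le2\delta_j$. Set

$$\sigma_j(x,\xi)=T_{\varphi(x)+\pi_j(\xi)}\big(\varphi(x)+\psi(\xi)\big),\qquad\sigma_{-1}=0.$$

Suppose that $\pi_j(\xi)=v$ has parent $v'$. Expanding at $\varphi(x)+v$ and using (3) gives

$$\sigma_j-\sigma_{j-1}=\sum_{|\alpha|\le k}a_{\alpha,v}(x)(\psi(\xi)-v)^\alpha,\qquad|a_{\alpha,v}|\lesssim\delta_j^{k-|\alpha|}\big(\delta_j+\mathbf 1_{Z(v,v')}\big).$$

Since $|g|^2\le2\nu$, we have $\|a_{\alpha,v}g\|_2\lesssim\delta_j^{k-|\alpha|+1/2}$. The same bound holds for $j=0$, where the coefficients are bounded.

Let $f_v$ be the restriction of $f$ to $\{\pi_j=v\}$. Unitarity of $U$ and the Cauchy–Schwarz inequality give

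$$|\langle((\sigma_j-\sigma_{j-1})\circ U)f,g\rangle|\lesssim\delta_j^{k+1/2}\sum_{v\in V_j}\|f_v\|_2\lesssim\delta_j^{k+1/2-w/2}.$$

**Step 3 – The remainder.** By (3),

$$|\sigma-\sigma_L|(x,\xi)\lesssim\delta_L^k\big(\delta_L+\mathbf 1_{Z(\psi(\xi),\pi_L(\xi))}(x)\big).$$

Since $|g|\le2\|g\|_1\nu$ and $|U(x,\xi)|=m^{-1/2}$,

$$|\langle((\sigma-\sigma_L)\circ U)f,g\rangle|\lesssim m^{-1/2}\delta_L^{k+1}\|f\|_1\|g\|_1\le\delta_L^{k+1}\sqrt m.$$

Therefore

$$\Gamma_m(F)\lesssim\sum_{j=0}^L2^{j(w-2k-1)/2}+2^{-L(k+1)}\sqrt m.$$

Taking $2^L\asymp m^{1/(w+1)}$ gives all three upper bounds.

**Step 4 – Coordinates for the lower bound.** For $w\le2k$, constant maps $\varphi,\psi$ suffice. Let $w\ge2k+1$ and $M=w+1$. Choose an integer $n\asymp m^{1/M}$ such that $B=[-wn-1,wn+1]^M$ has at most $m$ lattice points.

For $f\in L^2(\mathbb R^M)$ supported in $|\zeta|_\infty\le wn$, we have

$$\Big\|\int F_*(\varphi(X)+\psi(\zeta))\,e(X\cdot\zeta)f(\zeta)\,d\zeta\Big\|_{L^2([-\frac12,\frac12)^M)}\le\Gamma_m(F_*)\|f\|_2.\tag{8}$$

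Indeed, write $\zeta=b+\theta$ with $b\in B$ and $\theta\in[0,1)^M$. Apply Lemma 3(i) for each $\theta$, and then integrate using the Minkowski and Cauchy–Schwarz inequalities.

Write $t=(t',t_w)$ and $\rho(t)=t_w+\frac12|t'|^2$, so that $F_*=\rho_+^k$. For $u,v\in[-1,1]^w$, $0<s\le\frac1{3w}$ and $0<r\le n$, put

$$X=s\,(1,u',\rho(u)),\qquad\zeta=r\,(\rho(v),v',1).$$

These parametrizations are injective, have Jacobians $s^w$ and $r^w$, and stay within the ranges in (8). They satisfy

$$X\cdot\zeta=sr\,\rho(u+v).$$

Define $\varphi(X)=u$ and $\psi(\zeta)=v$ on their images, and set both to zero elsewhere.

**Step 5 – Homogeneous test functions.** Take $0\le\chi\in C_c^\infty((-1,1)^w)$ with $\chi(0)>0$ and $\|\chi\|_2=1$. For intervals $I,I'$, let

$$g(X)=s^{-M/2}\mathbf 1_I(s)\chi(u),\qquad f(\zeta)=r^{-M/2}\mathbf 1_{I'}(r)\chi(v).$$

Then $\|g\|_2^2=\int_Ids/s$ and $\|f\|_2^2=\int_{I'}dr/r$.

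Let $\omega$ be the density of $\rho(u+v)$ under the measure $\chi(u)\chi(v)\,du\,dv$. Since $\partial_w\rho=1$, it is smooth and compactly supported, and $\omega(0)>0$. The pairing of $g$ with the function in (8) equals

$$\int_I\int_{I'}(sr)^{M/2}\int_0^\infty y^k\omega(y)e(sry)\,dy\,\frac{dr}r\frac{ds}s.$$

If $sr\to\infty$ uniformly on $I\times I'$, then by (1) this is

$$(c_k\omega(0)+o(1))\int_I\int_{I'}(sr)^{M/2-k-1}\frac{dr}r\frac{ds}s.$$

For $w\ge2k+2$, take $I=[\frac1{6w},\frac1{3w}]$ and $I'=[n/2,n]$. This gives

$$\Gamma_m(F_*)\gtrsim n^{M/2-k-1}\asymp m^{\frac12-\frac{k+1}{w+1}}.$$

For $w=2k+1$, take $I=[n^{-1/3},\frac1{3w}]$ and $I'=[n^{2/3},n]$. The pairing has modulus $\asymp\log^2n$, while $\|f\|_2\|g\|_2\asymp\log n$. Hence $\Gamma_m(F_*)\gtrsim\log m$. ∎

### A.6 Proof of Theorem 3

Write $e_q(t)=e(t/q)$. In this section $U$ is the unitary Fourier matrix of $\mathbb F_q^M$.

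**Lemma 4 (Prescribing a polynomial phase).** For $n\ge1$ and $r\ge2$, there is $M=M(n,r)$ with the following property. Let $q>r$ be prime, and let $P$ be a polynomial on $\mathbb F_q^n$ of degree at most $r$. Then there are maps $\varphi,\psi:\mathbb F_q^M\to\mathbb F_q^n$ and unit vectors $f,g$ such that

$$\big\langle\big(e_q(\tau\cdot(\varphi+\psi))\circ U\big)f,g\big\rangle=e_q(P(\tau))\qquad\text{for all }\tau\in\mathbb F_q^n.\tag{9}$$

*Proof.* Taking tensor products and adding the maps adds the polynomials. Affine polynomials are realized by constant maps, with $g$ a multiple of $Uf$. By polarization, $P$ is a linear combination of $O_{n,r}(1)$ powers of linear forms. A linear form $\tau\cdot b$ is substituted into a one-variable construction by multiplying both maps by $b$. So it suffices to treat $n=1$ and $P=c\tau^j$, with $c\ne0$ and $2\le j\le r$.

Let $\mathcal R=\mathbb F_q[\varepsilon]/(\varepsilon^{j+1})$. Since $q>j$, the truncated exponential and logarithm are inverse group isomorphisms between $\varepsilon\mathcal R$ and $1+\varepsilon\mathcal R$. Let $\Lambda(z)$ be $\theta$ times the coefficient of $\varepsilon^j$ in $z$, where $\theta\ne0$ will be chosen below.

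Identify $x\in\mathbb F_q^{j-1}$ with $1+x_1\varepsilon+\dots+x_{j-1}\varepsilon^{j-1}$. Then $\Lambda(x\xi)=\theta\sum_{i=1}^{j-1}x_i\xi_{j-i}$ is a perfect pairing. After relabeling columns, $U(x,\xi)=q^{-(j-1)/2}e_q(\Lambda(x\xi))$. Choose

$$\varphi(x)=\psi(x)=-\Lambda(\varepsilon\log x),\qquad f(x)=\overline{g(x)}=q^{-(j-1)/2}e_q(-\Lambda(\log x)).$$

With $a=1+\tau\varepsilon$, the left side of (9) becomes

$$q^{-3(j-1)/2}\sum_{x,\xi}e_q\big(\Lambda(x\xi-a\log(x\xi))\big)=q^{-(j+1)/2}\sum_{z\in1+\varepsilon\mathcal R}e_q\big(\Lambda(z-a\log z)\big).$$

The equality holds because the summand does not depend on the top coefficient of $z$, and $x,\xi$ run over representatives of the group $(1+\varepsilon\mathcal R)/(1+\varepsilon^j\mathcal R)$.

Substitute $z=a\exp u$. Since $\Lambda(a)=0$,

$$\Lambda(z-a\log z)=-\Lambda(a\log a)+\Lambda\big(a(\exp u-1-u)\big).$$

Write $\exp u-1-u=\frac12u^2H(u)$, where $H$ is a polynomial with $H(0)=1$. Put $v=u\,(aH(u))^{1/2}$, taking the square root in $1+\varepsilon\mathcal R$. Each coefficient $v_i$ equals $u_i$ plus a function of the earlier coefficients. So $u\mapsto v$ is a bijection of $\varepsilon\mathcal R$, and our expression equals

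$$e_q(-\Lambda(a\log a))\cdot q^{-(j+1)/2}\sum_{v\in\varepsilon\mathcal R}e_q(\Lambda(v^2)/2).$$

The quadratic form $\Lambda(v^2)$ is nondegenerate in $v_1,\dots,v_{j-1}$ and independent of $v_j$. The second factor is therefore a constant of modulus one, which we absorb into $f$. Finally,

$$\Lambda(a\log a)=\frac{\theta(-\tau)^j}{j(j-1)},$$

so a suitable $\theta$ gives (9). ∎

We now prove the theorem. Put $n=\kappa+1$.

**Step 1 – Isolating the knot.** Let $L:\mathbb R^n\to\mathbb R^w$ be linear. Let it send the first $\kappa$ axes to the curved principal directions and the last axis to the direction of $\nabla\rho(t_0)$. Scale it so that $t_0/2+L[-2,2]^n\subset[-1,1]^w$.

Near $0$, the function $\rho(t_0+Ly)$ is a positive smooth multiple of $y_n-\gamma(y')$, where $\gamma(0)=0$, $\nabla\gamma(0)=0$, and $\nabla^2\gamma(0)$ is invertible. For smooth bumps $b_1,b_2$ with small supports and $b_1(0)=b_2(0)=1$, define

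$$\Psi(y)=b_1(y')\,b_2(y_n-\gamma(y'))\,(y_n-\gamma(y'))_+^k.$$

Then $\Psi(y)=\chi_1(y)F(t_0+Ly)+\chi_2(y)$ for some $\chi_1,\chi_2\in C_c^\infty((-\frac12,\frac12)^n)$. For $u,v\in[0,1)^n$, its periodization is

$$\Psi^{\rm per}(u+v)=\sum_{j\in\{0,1,2\}^n}\Psi((u-j)+v).$$

By (2) and Lemma 3(ii), all maps $u,v:\mathbb F_q^M\to\mathbb T^n$ therefore satisfy

$$\|\Psi^{\rm per}(u+v)\circ U\|\lesssim1+\Gamma_m(F)\qquad\text{if }m\ge(5Mq)^M.\tag{10}$$

The constant does not depend on $q$ or $M$.

**Step 2 – Fourier coefficients.** The substitution $s=y_n-\gamma(y')$ gives

$$\hat\Psi(\tau)=\int_0^\infty s^kb_2(s)e(-\tau_ns)\,ds\cdot\int b_1(y')\,e(-\tau'\cdot y'-\tau_n\gamma(y'))\,dy'.$$

In a sufficiently narrow cone $|\tau'|\le\epsilon_0\tau_n$, the second integral has exactly one critical point, and it is nondegenerate. By (1) and stationary phase with parameters (Hörmander, 1983, Thm. 7.7.6),

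$$\hat\Psi(\tau)=\tau_n^{-k-1-\kappa/2}\,e(h(\tau))\,\big(\beta(\tau'/\tau_n)+O(\tau_n^{-1})\big).\tag{11}$$

Here $\beta$ is continuous and nonvanishing, and $h$ is real, smooth and homogeneous of degree one.

**Step 3 – Testing against a polynomial phase.** Fix $0\le V\in C_c^\infty((-1,1)^n)$ with $V=1$ on $[-\frac12,\frac12]^n$. Let $|\tau_0|_\infty\le R$ and $1\le R'\le R$. Multiplying the Fourier coefficients of $\Psi^{\rm per}$ by $V((\tau-\tau_0)/R')$ is convolution with a kernel of $L^1$ norm at most $\|\hat V\|_{L^1}$. Since (10) allows arbitrary translations of $u$, it also holds for the filtered function.

Let $Q$ be a real polynomial of degree at most $r$. Choose a prime $q>r$ between $C_{n,r}R^r$ and $2C_{n,r}R^r$, with $C_{n,r}$ large. Rounding the coefficients of $qQ$ gives an integer polynomial $P$ with

$$|P(\tau)/q-Q(\tau)|\le\tfrac1{20}\qquad\text{for }|\tau|_\infty\le2R.$$

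Apply Lemma 4, and take $u=\varphi/q$ and $v=\psi/q$. For $m\ge(5Mq)^M$ we obtain

$$\Big|\sum_{\tau\in\mathbb Z^n}V\Big(\frac{\tau-\tau_0}{R'}\Big)\hat\Psi(\tau)\,e_q(P(\tau))\Big|\lesssim1+\Gamma_m(F).\tag{12}$$

The implied constant is independent of $r$, $R$ and $Q$.

**Step 4 – The case $\kappa=2k$.** By (11), $|\hat\Psi(\tau)|\asymp|\tau|^{-n}$ for large $\tau$ in the cone. Fix a large $R$, and take $\tau_0=0$ and $R'=R$. By interpolation, choose $Q$ so that $e(Q(\tau))\hat\Psi(\tau)\ge0$ at the finitely many points in the sum. The left side of (12) is then $\gtrsim\log R$. Hence

$$1+\liminf_{m\to\infty}\Gamma_m(F)\gtrsim\log R.$$

Since $R$ is arbitrary, $\Gamma_m(F)\to\infty$.

**Step 5 – The case $\kappa>2k$.** Take $\tau_0=(0,\dots,0,R)$, $R'=R^{1-1/(4n)}$ and $r=4n$. Let $-Q$ be the degree-$r$ Taylor polynomial of $h$ at $\tau_0$. By homogeneity, on the support of the sum,

$$|h+Q|\lesssim R^{-r}(R')^{r+1}=R^{-1/(4n)}.$$

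Also $\beta(\tau'/\tau_n)\to\beta(0)$ uniformly there. For large $R$, all terms in (12) thus lie in a fixed sector of angle less than $\pi/2$. It follows that

$$1+\Gamma_m(F)\gtrsim(R')^nR^{-k-1-\kappa/2}=R^{\kappa/2-k-1/4}\ge R^{1/4}.$$

Now $r$ and $M$ depend only on $\kappa$, so the condition on $m$ permits $R\asymp m^{1/(rM)}$. This gives $\Gamma_m(F)\gtrsim m^{1/(4rM)}$. ∎
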